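# MARGINAL FUNCTIONS AND BILEVEL PROGRAMMING UNDER WEAK INNER SEMICONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Nam and Phan obtained necessary optimality conditions without convexification for partially calm optimistic bilevel programs in reflexive spaces. They require lower-level solutions to converge in norm as the parameter converges. We keep their partial calmness and regularity assumptions and prove that weak convergence is enough under three provisos: the lower-level cost and active constraints are uniformly differentiable on bounded sets; these functions are weakly lower semicontinuous in the follower's variable; and the inactive constraints are Lipschitzian on bounded sets and convex in that variable up to uniformly differentiable, weakly continuous terms. No derivative has to be weakly continuous. For a level-bounded lower-level problem of this kind with a unique solution in a reflexive space, the semicontinuity assumption on the solution map disappears altogether. Examples show that none of the three provisos can be omitted. The proofs rest on an estimate for the Clarke subdifferential of marginal functions in Banach spaces, which also admits certain nonsmooth data and constraints with convex graph.

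**Keywords:** Variational analysis, bilevel programming, marginal functions, weak lower semicontinuity, optimality conditions

**Mathematics Subject Classification 2020:** Primary 49J52, 49J53; Secondary 90C31, 90C48

## 1 Introduction

The purpose of this paper is to remove the requirement of norm convergence of lower-level solutions from the optimality conditions of Mordukhovich, Nam and Phan [17].

Let $X$ and $Y$ be Banach spaces, and let $C\subset X\times Y$ be closed and convex. Given real functions $\varphi,g_1,\dots,g_p$ on $X\times Y$, consider the *lower-level problem*

$$\text{minimize}_y\ \varphi(x,y)\ \text{ subject to }\ y\in G(x):=\{y\mid (x,y)\in C,\ g_i(x,y)\le0,\ i=1,\dots,p\}.\tag{1.1}$$

Its *marginal function* and *solution map* are

$$\mu(x):=\inf\{\varphi(x,y)\mid y\in G(x)\},\qquad S(x):=\{y\in G(x)\mid \varphi(x,y)=\mu(x)\}.\tag{1.2}$$

We study the *optimistic bilevel program*

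$$\text{minimize } F(x,y)\ \text{ subject to }\ h_j(x)\le0\ (j=1,\dots,m),\quad y\in G(x),\quad \varphi(x,y)\le\mu(x).\tag{1.3}$$

The model of [17] has $C=X\times Y$. The set $C$ lets us include pointwise bounds and linear equations.

Ye and Zhu [20] derived optimality conditions for (1.3) under *partial calmness*. Their conditions involve convex combinations of Lagrangian gradients at several lower-level solutions. Dempe, Dutta and Mordukhovich [7] showed that the reference solution alone suffices when $S$ is *inner semicontinuous*. The main result of [17], Theorem 6.1, gives under such an assumption a multiplier rule with no convexification in reflexive spaces. Later work has relaxed the constraint qualifications [11, 15] and developed directional conditions and estimates [2, 14].

In the general infinite-dimensional sensitivity results known to us, either the solutions converge in norm, or the derivatives of the data are continuous in a weaker topology; see [3, Section 4.3], [13], [16, Theorem 1.108], and [18]. Problems with special structure, such as the control problems of [5], are treated separately. The direct method, however, yields only weak convergence. Norm convergence can fail even for a smooth coercive problem with a unique solution (Example 5.5).

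Our main result, Theorem 5.2, states that the conclusion of [17, Theorem 6.1] persists under *weak* inner semicontinuity of $S$ and the three provisos listed in the abstract. It is proved for any Hausdorff vector topology on $Y$ that is no finer than the norm topology. The norm case, which needs none of the provisos, is the theorem of [17] (see Remark 5.4). In reflexive spaces, weak inner semicontinuity follows for such data from level boundedness and uniqueness of the solution (Corollary 5.3). Partial calmness and regularity at both levels are still assumed, and the gain concerns infinite-dimensional $Y$ only.

Two obstacles have to be overcome.

First, gradients need not converge along weakly convergent sequences. We use the fact that they do converge weakly when the function is weakly lower semicontinuous and its *values* converge. This idea comes from the work of Dal Maso, Francfort and Toader [6] and Francfort and Mielke [9] on quasistatic evolution. Knees and Mielke [12] used it to differentiate a minimal energy. Lemma 3.2 is a one-sided form of it.

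Second, a constraint may be active at all the perturbed solutions and inactive at their weak limit. The classical argument [10, 13] moves a solution along a Mangasarian–Fromovitz direction and may then lose feasibility. We add to that direction a large multiple of the vector pointing to the weak limit. This restores feasibility and has no first-order cost. The obstacle is real: without an assumption on the inactive constraints the theorem is false (Example 5.6(c)).

Section 2 collects preliminaries. Section 3 introduces the stability properties used in the proofs and verifies them for concrete classes of functions. Section 4 estimates subgradients of marginal functions. Section 5 contains the optimality conditions and the examples.

## 2 Preliminaries from Generalized Differentiation

All spaces are real Banach spaces, and $Z:=X\times Y$ carries the sum norm. The notation $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$. For a function $\psi$ Lipschitzian around $z$, the *Clarke directional derivative* and *subdifferential* are

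$$\psi^\circ(z;w):=\limsup_{z'\to z,\ t\downarrow0}\frac{\psi(z'+tw)-\psi(z')}{t},\qquad \bar\partial\psi(z):=\{z^*\mid \langle z^*,w\rangle\le\psi^\circ(z;w)\ \text{for all } w\}.$$

The function $\psi^\circ(z;\cdot)$ is continuous and sublinear. If $\psi$ is strictly differentiable at $z$, then $\bar\partial\psi(z)=\{\nabla\psi(z)\}$. We write $N(z;C)$ for the normal cone of convex analysis.

The symbol $\partial$ stands for $\bar\partial$. If $X$ and $Y$ are Asplund, in particular reflexive, it may also be read as the limiting subdifferential. In both cases locally Lipschitzian functions obey the rules

$$\partial\psi(z)\subset\bar\partial\psi(z)=-\bar\partial(-\psi)(z),\qquad \partial(\psi_1+\psi_2)(z)\subset\partial\psi_1(z)+\partial\psi_2(z).\tag{2.1}$$

Moreover, if finitely many such functions $\psi_j$ vanish at $z\in C$ and $z$ locally minimizes $\max_j\psi_j$ over $C$, then

$$0\in\sum_j\gamma_j\partial\psi_j(z)+N(z;C)\quad\text{for some }\gamma_j\ge0\text{ with }\sum_j\gamma_j=1.\tag{2.2}$$

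See [4, Sections 2.3 and 2.4] and [16, Theorems 2.33, 3.46, and 3.57].

Let $D$ be the projection of $C$ onto $X$. **Throughout the paper the reference parameter $\bar x$ belongs to $\operatorname{int}D$.** We use the Robinson–Ursescu theorem [19] in the following form.

**(RU)** If $(x,y)\in C$ and $x\in\operatorname{int}D$, then there is $c>0$ such that every $x'$ near $x$ admits $y'$ with $(x',y')\in C$ and $\|y'-y\|\le c\|x'-x\|$.

**Lemma 2.1 (multipliers for sublinear systems).** *Let $\pi_0,\dots,\pi_l$ be continuous sublinear functions on $Z$, and let $T\subset Z$ be a convex cone containing the origin. Suppose that the set $\{w\in T\mid \pi_i(w)<0,\ i=1,\dots,l\}$ is nonempty and that $\pi_0\ge0$ on it. Then there are $\lambda_i\ge0$ such that*

$$0\in\bar\partial\pi_0(0)+\sum_{i=1}^l\lambda_i\bar\partial\pi_i(0)+N(0;T).$$

**Proof.** The convex system $\pi_i<0$, $i=0,\dots,l$, has no solution in $T$. By the theorem of the alternative [8], there are $\lambda_0,\dots,\lambda_l\ge0$, not all zero, with $\sum\lambda_i\pi_i\ge0$ on $T$. The nonemptiness assumption forces $\lambda_0>0$. Divide by $\lambda_0$ and apply the Moreau–Rockafellar sum rule. △

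For $y\in G(\bar x)$ and $z=(\bar x,y)$ put $I(z):=\{i\mid g_i(z)=0\}$. The point $z$ is *lower-level regular* if there is $v_0\in Y$ with

$$z+(0,v_0)\in C\quad\text{and}\quad g_i^\circ(z;(0,v_0))<0\ \text{ for all } i\in I(z).\tag{2.3}$$

For $C=X\times Y$ and strictly differentiable data, this is the positive linear independence of the active gradients $\nabla_yg_i(z)$ assumed in [17].

Put $J:=\{j\mid h_j(\bar x)=0\}$. The point $\bar x$ is *upper-level regular* if $0\in\sum_{j\in J}\alpha_j\partial h_j(\bar x)$ with $\alpha_j\ge0$ implies that all these $\alpha_j$ vanish.

We use partial calmness in its equivalent penalized form [20], [17, Proposition 4.1]. A local solution $\bar z=(\bar x,\bar y)$ of (1.3) is *partially calm* if, for some $\kappa>0$, it locally solves the problem

$$\text{minimize } F(x,y)+\kappa\big(\varphi(x,y)-\mu(x)\big)\ \text{ subject to }\ h_j(x)\le0\ (j=1,\dots,m),\quad y\in G(x).\tag{2.4}$$

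Local optimality always refers to the *norm* topology.

## 3 Stability in Weaker Topologies

Fix a Hausdorff vector topology $\tau$ on $Y$ that is no finer than the norm topology. Examples are the norm topology, the weak topology, and the weak\* topology of a dual space.

We write $y_k\xrightarrow{\tau}y$ if $\{y_k\}$ is norm-bounded and $\tau$-converges to $y$. We write $(x_k,y_k)\xrightarrow{\tau}(x,y)$ if, in addition, $x_k\to x$ in norm. Lower semicontinuity (l.s.c.) and continuity with respect to $\tau$ are understood along such sequences.

Let $z_k\xrightarrow{\tau}z$, $w\in Z$, and $M>0$. An *$M$-step from $\{z_k\}$ in the direction $w$* is any sequence

$$z_k':=z_k+t_k\big(w_k+M(z-z_k)\big)=(1-Mt_k)z_k+Mt_k\Big(z+\frac{w_k}{M}\Big),\tag{3.1}$$

where $t_k\downarrow0$ and $w_k\to w$ in norm. Note that $w_k+M(z-z_k)\xrightarrow{\tau}w$.

**Definition 3.1 (stable and slack functions).** Let $\psi\colon Z\to\mathbb R$ and $z\in Z$.

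**(i)** The function $\psi$ is *$\tau$-stable* at $z$ if it is Lipschitzian around $z$, is $\tau$-l.s.c. at $z$, and has the following property. Given $z_k\xrightarrow{\tau}z$ with $\psi(z_k)\to\psi(z)$, $w\in Z$, and $\varepsilon>0$, there is $M_0$ such that every $M$-step in the direction $w$ with $M\ge M_0$ satisfies

$$\psi(z_k')\le\psi(z_k)+t_k\big(\psi^\circ(z;w)+\varepsilon\big)\quad\text{for all large }k.$$

**(ii)** The function $\psi$ is *$\tau$-slack* at $z$ if $\psi(z)<0$, $\psi$ is norm continuous at $z$, and the following holds. Given $z_k\xrightarrow{\tau}z$ with $\psi(z_k)\le0$ and $w\in Z$, there is $M_0$ such that every $M$-step in the direction $w$ with $M\ge M_0$ satisfies $\psi(z_k')\le0$ for all large $k$.

We now verify these properties under assumptions on the data. Fix an open ball $U$ centered at $\bar x$. From now on, "bounded sets" are bounded subsets of $U\times Y$, and a property "in $y$" is required of $\psi(x,\cdot)$ for every $x\in U$.

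We call $\psi$ *uniformly differentiable* if its Fréchet derivative exists on $U\times Y$ and is bounded and uniformly continuous on bounded sets.

We call $\psi$ *semiconcave* if it is Lipschitzian on bounded sets and the following holds. For every bounded convex set $B$ there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that each $z\in B$ admits $z^*\in Z^*$ with

$$\psi(z')\le\psi(z)+\langle z^*,z'-z\rangle+\omega(\|z'-z\|)\,\|z'-z\|\quad\text{for all }z'\in B.\tag{3.2}$$

Uniformly differentiable functions are semiconcave by the mean value theorem.

If $\psi$ is Lipschitzian on bounded sets and $\tau$-l.s.c. in $y$, then it is $\tau$-l.s.c. jointly at every point of $U\times Y$. Indeed, $\psi(x_k,y_k)-\psi(x,y_k)\to0$ whenever $(x_k,y_k)\xrightarrow{\tau}(x,y)$. The same remark applies to $\tau$-continuity.

**Lemma 3.2 (convergence of values controls difference quotients).** *Let $\psi$ be semiconcave and $\tau$-l.s.c. in $y$. Suppose that $z_k\xrightarrow{\tau}z\in U\times Y$, $\psi(z_k)\to\psi(z)$, $d_k\xrightarrow{\tau}w$, and $t_k\downarrow0$. Then*

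$$\limsup_{k\to\infty}\frac{\psi(z_k+t_kd_k)-\psi(z_k)}{t_k}\le\psi^\circ(z;w).$$

**Proof.** Choose $R>0$ with $\|d_k\|\le R$. Choose a bounded convex set $B$ containing $z_k\pm td_k$ for all large $k$ and all small $t\ge0$. Let $z_k^*$ correspond to $z_k$ in (3.2), and put $L:=\limsup\langle z_k^*,d_k\rangle$. By (3.2),

$$\frac{\psi(z_k+t_kd_k)-\psi(z_k)}{t_k}\le\langle z_k^*,d_k\rangle+R\,\omega(Rt_k),$$

so it suffices to show that $L\le\psi^\circ(z;w)$.

Fix a small $t>0$. Since $z_k-td_k\xrightarrow{\tau}z-tw$, lower semicontinuity and (3.2) give

$$\psi(z-tw)\le\liminf_{k\to\infty}\psi(z_k-td_k)\le\psi(z)-tL+tR\,\omega(Rt).$$

Therefore

$$L\le\frac{\psi\big((z-tw)+tw\big)-\psi(z-tw)}{t}+R\,\omega(Rt).$$

Letting $t\downarrow0$ completes the proof. △

**Proposition 3.3 (classes of stable and slack functions).** *Let $z=(\bar x,y)$.*

**(i)** *If $\tau$ is the norm topology, every function Lipschitzian around $z$ is $\tau$-stable at $z$, and every function continuous and negative at $z$ is $\tau$-slack at $z$.*

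**(ii)** *If $\psi$ is semiconcave and $\tau$-l.s.c. in $y$, then it is $\tau$-stable at $z$.*

**(iii)** *Let $\psi=a+b$, where $a$ is jointly convex and Lipschitzian on bounded sets, $b$ is uniformly differentiable, and both are $\tau$-l.s.c. in $y$. Then $\psi$ is $\tau$-stable at $z$.*

**(iv)** *Let $\psi=a+b$, where $a$ is Lipschitzian on bounded sets and convex in $y$, while $b$ is semiconcave and $\tau$-continuous in $y$. If $\psi(z)<0$, then $\psi$ is $\tau$-slack at $z$.*

**Proof.** In case (i) the vectors $d_k:=w_k+M(z-z_k)$ converge to $w$ in norm. Both claims follow from the definitions. Assertion (ii) is Lemma 3.2 applied to the same $d_k$.

To prove (iii), let $z_k\xrightarrow{\tau}z$ and $\psi(z_k)\to\psi(z)$. Both summands are $\tau$-l.s.c., so $a(z_k)\to a(z)$ and $b(z_k)\to b(z)$. For large $M$, convexity and the second expression in (3.1) yield

$$\limsup_{k\to\infty}\frac{a(z_k')-a(z_k)}{t_k}\le M\Big[a\Big(z+\frac wM\Big)-a(z)\Big].$$

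The right-hand side tends to the directional derivative $a'(z;w)$ as $M\to\infty$. By Lemma 3.2, the corresponding upper limit for $b$ is at most $\langle\nabla b(z),w\rangle$. It remains to note that

$$a'(z;w)+\langle\nabla b(z),w\rangle=\psi'(z;w)\le\psi^\circ(z;w).$$

To prove (iv), let $z_k=(x_k,y_k)\xrightarrow{\tau}z$ with $\psi(z_k)\le0$. Let $\ell$ be a Lipschitz constant of $a$ on $U\times B_Y$, where the ball $B_Y$ contains all points within distance one of $y$ or of some $y_k$. This constant does not depend on $M$.

The point $z_k'$ differs from $(x_k,\,y_k+Mt_k(y-y_k))$ by a vector of norm $t_k(\|w\|+o(1))$. Convexity in $y$ therefore gives, for large $k$,

$$a(z_k')\le(1-Mt_k)\,a(z_k)+Mt_k\,a(x_k,y)+t_k\big(\ell\|w\|+o(1)\big).$$

Since $b(z_k)\to b(z)$, Lemma 3.2 gives

$$b(z_k')\le b(z_k)+t_k\big(b^\circ(z;w)+o(1)\big).$$

Add these inequalities and use $a(x_k,y)+b(z_k)\to\psi(z)$. We obtain

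$$\psi(z_k')\le(1-Mt_k)\,\psi(z_k)+t_k\big(M\psi(z)+\ell\|w\|+b^\circ(z;w)+o(1)\big).$$

Choose $M_0>0$ with $M_0\psi(z)+\ell\|w\|+b^\circ(z;w)<0$. For every $M\ge M_0$ the right-hand side is negative for large $k$. △

As an illustration, let $X=\mathbb R^n$, let $Y=W^{1,2}_0(\mathcal O;\mathbb R^l)$ for a bounded open set $\mathcal O$, and let

$$\psi(x,y)=\int_{\mathcal O}W(x,\nabla y).$$

Suppose that $W\ge0$ is $C^2$ and quasiconvex in its second argument $\xi$ in the sense of Morrey. Suppose also that $|W_{xx}|\le c(1+|\xi|^2)$, $|W_{x\xi}|\le c(1+|\xi|)$, and $|W_{\xi\xi}|\le c$. These bounds make $\nabla\psi$ Lipschitzian on bounded sets, and $\psi$ is weakly l.s.c. in $y$ by [1]. Thus (ii) applies, with no strict form of quasiconvexity.

## 4 Subgradients of Marginal Functions

**Definition 4.1 (inner semicompactness and qualified solutions).**

**(i)** Let $\emptyset\ne K\subset S(\bar x)$. The map $S$ is *$\tau$-inner semicompact at $\bar x$ relative to $K$* if every sequence $x_k\to\bar x$ has a subsequence along which there are $y_k\in S(x_k)$ with $y_k\xrightarrow{\tau}y$ for some $y\in K$. If $K=\{\bar y\}$, we call $S$ *$\tau$-inner semicontinuous* at $(\bar x,\bar y)$.

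**(ii)** A solution $y\in S(\bar x)$ is *$\tau$-qualified* if the following hold at $z=(\bar x,y)$: the functions $\varphi$ and $g_i$, $i\in I(z)$, are $\tau$-stable; the remaining $g_i$ are $\tau$-slack; and (2.3) is satisfied.

For a $\tau$-qualified $y$ and $z=(\bar x,y)$, define

$$P(y):=\Big\{u^*\in X^*\ \Big|\ (u^*,0)\in\bar\partial\varphi(z)+\sum_{i\in I(z)}\lambda_i\bar\partial g_i(z)+N(z;C)\ \text{ for some }\lambda_i\ge0\Big\}.\tag{4.1}$$

Let $T_y:=\bigcup_{c>0}c(C-z)$, and put

$$\sigma_y(u):=\inf\big\{\varphi^\circ(z;(u,v))\ \big|\ (u,v)\in T_y,\ \ g_i^\circ(z;(u,v))<0\ \text{ for } i\in I(z)\big\}.\tag{4.2}$$

**Lemma 4.2 (basic estimate).** *Let $y\in S(\bar x)$ be $\tau$-qualified, and let $z=(\bar x,y)$.*

**(i)** *Suppose that $z_k=(x_k,y_k)\xrightarrow{\tau}z$, $y_k\in G(x_k)$, $\varphi(z_k)\to\varphi(z)$, $t_k\downarrow0$, and $u_k\to u$ in $X$. Then*

$$\limsup_{k\to\infty}\frac{\mu(x_k+t_ku_k)-\varphi(z_k)}{t_k}\le\sigma_y(u).\tag{4.3}$$

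**(ii)** *The function $\sigma_y$ is finite, continuous, and sublinear. Every $u^*\in X^*$ with $\langle u^*,\cdot\rangle\le\sigma_y$ belongs to $P(y)$.*

**(iii)** *The function $\mu$ is upper semicontinuous at $\bar x$.*

**Proof.** (i) Take $w=(u,v)$ admissible in (4.2). Take $\varepsilon>0$ so small that $g_i^\circ(z;w)+\varepsilon<0$ for all $i\in I(z)$. For these indices, $\tau$-lower semicontinuity gives

$$0=g_i(z)\le\liminf g_i(z_k)\le\limsup g_i(z_k)\le0.$$

Hence $g_i(z_k)\to g_i(z)$, and Definition 3.1 applies to $\varphi$ and to every $g_i$ along $\{z_k\}$. Fix $M$ exceeding all the resulting constants $M_0$ and so large that $z+w/M\in C$ and $\bar x+u/M\in\operatorname{int}D$.

Put $\xi_k:=x_k+u_k/M$, so that $\xi_k\to\bar x+u/M$. By (RU), for large $k$ there are $\eta_k$ with $(\xi_k,\eta_k)\in C$ and $\eta_k\to y+v/M$ in norm. Then $w_k:=M\big((\xi_k,\eta_k)-z\big)\to w$. The corresponding $M$-step is

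$$z_k'=(1-Mt_k)z_k+Mt_k(\xi_k,\eta_k).$$

Its $X$-component equals $x_k+t_ku_k$. For large $k$ we have:

- $z_k'\in C$, by convexity;
- $g_i(z_k')\le g_i(z_k)\le0$ for $i\in I(z)$, by stability;
- $g_i(z_k')\le0$ for $i\notin I(z)$, by slackness.

Thus $z_k'$ lies in the graph of $G$. By the stability of $\varphi$,

$$\mu(x_k+t_ku_k)\le\varphi(z_k')\le\varphi(z_k)+t_k\big(\varphi^\circ(z;w)+\varepsilon\big).$$

Letting $\varepsilon\downarrow0$ and taking the infimum over $v$ proves (4.3).

(ii) By (RU) and homogeneity, there is $c>0$ such that every $u$ admits $v$ with $(u,v)\in T_y$ and $\|v\|\le c\|u\|$. Let $v_0$ satisfy (2.3). For a large constant $c'$ independent of $u\ne0$, the pair $(u,\,v+c'\|u\|v_0)$ is admissible in (4.2). For $u=0$ the pairs $(0,tv_0)$, $t>0$, are admissible. Hence $\sigma_y(u)\le c''\|u\|$ for some $c''$ and all $u$.

The admissible pairs are closed under addition and multiplication by positive numbers. Therefore $\sigma_y$ is subadditive and positively homogeneous. Assertion (i) with $z_k=z$ and $u_k=0$ shows that $\sigma_y(0)\ge0$. Consequently $\sigma_y(u)\ge-\sigma_y(-u)\ge-c''\|u\|$, and $\sigma_y$ is finite and continuous.

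If $\langle u^*,\cdot\rangle\le\sigma_y$, apply Lemma 2.1 on $T_y$ to the functions

$$\pi_0(u,v):=\varphi^\circ(z;(u,v))-\langle u^*,u\rangle,\qquad \pi_i:=g_i^\circ(z;\cdot),\quad i\in I(z).$$

Since $N(0;T_y)=N(z;C)$, this gives $u^*\in P(y)$.

(iii) Any sequence converging to $\bar x$ can be written as $\bar x+t_ku_k$ with $t_k\downarrow0$ and $u_k\to0$. Apply (i) with $z_k=z$. △

**Theorem 4.3 (Clarke subdifferential of marginal functions).** *Let $S$ be $\tau$-inner semicompact at $\bar x$ relative to $K$, and let every $y\in K$ be $\tau$-qualified. Then $\mu$ is Lipschitzian around $\bar x$ and*

$$\bar\partial\mu(\bar x)\subset\operatorname{cl}^*\operatorname{co}\bigcup_{y\in K}P(y),\tag{4.4}$$

*where $\operatorname{cl}^*$ denotes the weak\* closure. If $K=\{\bar y\}$, then*

$$\bar\partial\mu(\bar x)\subset P(\bar y).\tag{4.5}$$

**Proof.** Inner semicompactness implies that $S(x)\ne\emptyset$, and hence that $\mu(x)$ is finite, for all $x$ near $\bar x$.

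Let $x_k\to\bar x$, $t_k\downarrow0$, and $u_k\to u$. Pass to a subsequence with $y_k\in S(x_k)$ and $y_k\xrightarrow{\tau}y\in K$. The $\tau$-lower semicontinuity of $\varphi$ and Lemma 4.2(iii) give

$$\varphi(\bar x,y)\le\liminf\varphi(x_k,y_k)\le\limsup\mu(x_k)\le\mu(\bar x)=\varphi(\bar x,y).$$

So the values of $\varphi$ converge. Lemma 4.2(i) now shows that, along this subsequence,

$$\limsup_{k\to\infty}\frac{\mu(x_k+t_ku_k)-\mu(x_k)}{t_k}\le\sigma_y(u)<\infty.\tag{4.6}$$

Suppose that $\mu$ is not Lipschitzian around $\bar x$. Then there are distinct points $x_k,x_k'$ within distance $k^{-2}$ of $\bar x$ such that

$$\mu(x_k')-\mu(x_k)\ge k^2\|x_k'-x_k\|.$$

Put $t_k:=k\|x_k'-x_k\|$ and $u_k:=(x_k'-x_k)/t_k$. Then $t_k\downarrow0$ and $u_k\to0$, while the quotient in (4.6) is at least $k$. This contradiction proves Lipschitz continuity.

Apply (4.6) with $u_k=u$ to sequences realizing $\mu^\circ(\bar x;u)$. We get

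$$\mu^\circ(\bar x;u)\le\sup_{y\in K}\sigma_y(u)\quad\text{for all }u\in X.$$

If $K=\{\bar y\}$, inclusion (4.5) follows directly from Lemma 4.2(ii). In general, that lemma and the Hahn–Banach theorem show that $\sigma_y$ is the support function of a nonempty subset of $P(y)$. Separation in the weak\* topology then yields (4.4). △

The estimate is exact when the sets $P(y)$ are singletons, as happens for strictly differentiable data with unique multipliers.

**Corollary 4.4 (exact formulas).** *In the setting of Theorem 4.3, suppose that $P(y)=\{q_y\}$ for every $y\in K$. Then equality holds in (4.4), and*

$$\mu'(\bar x;u)=\inf_{y\in K}\langle q_y,u\rangle\quad\text{for all }u\in X.$$

**Proof.** Here $\sigma_y=\langle q_y,\cdot\rangle$. By (4.3) with a constant sequence, the upper Dini derivative of $\mu$ at $\bar x$ in the direction $u$ does not exceed the infimum.

Conversely, given $t_k\downarrow0$, apply (4.6) with $x_k=\bar x+t_ku$ and $u_k=-u$. Along a subsequence and for some $y\in K$,

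$$\liminf_{k\to\infty}\frac{\mu(\bar x+t_ku)-\mu(\bar x)}{t_k}\ge\langle q_y,u\rangle.$$

This proves the formula for $\mu'$. Finally, $\mu^\circ(\bar x;u)\ge-\mu'(\bar x;-u)\ge\langle q_y,u\rangle$ for all $u$ and all $y\in K$. Hence every $q_y$ lies in the convex and weak\* closed set $\bar\partial\mu(\bar x)$. △

Call (1.1) *level-bounded* at $\bar x$ if there is $\alpha>\mu(\bar x)$ such that the sets $\{y\in G(x)\mid\varphi(x,y)\le\alpha\}$ lie in one bounded subset of $Y$ for all $x$ near $\bar x$.

**Proposition 4.5 (automatic weak inner semicompactness).** *Let $Y$ be reflexive, and let $\tau$ be its weak topology. Suppose that $\varphi$ and all $g_i$ are Lipschitzian on bounded sets and weakly l.s.c. in $y$. If (1.1) is level-bounded at $\bar x$ and some point of $S(\bar x)$ is $\tau$-qualified, then $S$ is $\tau$-inner semicompact at $\bar x$ relative to $S(\bar x)$.*

**Proof.** By Lemma 4.2(iii), $\mu(x)<\alpha$ for $x$ near $\bar x$. The corresponding level sets are nonempty, bounded, and weakly sequentially closed. Hence $S(x)\ne\emptyset$ for such $x$.

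If $x_k\to\bar x$ and $y_k\in S(x_k)$, a subsequence of $\{y_k\}$ converges weakly to some $y$. The set $C$ is weakly closed and the data are jointly $\tau$-l.s.c. Therefore $y\in G(\bar x)$ and $\varphi(\bar x,y)\le\liminf\mu(x_k)\le\mu(\bar x)$. △

## 5 Necessary Optimality Conditions for Bilevel Programs

In this section $\bar z=(\bar x,\bar y)$ and $I:=I(\bar z)$. The first step is the usual multiplier rule for the penalized problem, as in [7, 17, 20]. We give the proof because of the set $C$.

**Lemma 5.1 (multiplier rule for the penalized problem).** *Let $\bar z$, with $\bar y\in S(\bar x)$, locally solve (2.4). Suppose that $F$, $\varphi$, $\mu$, the $h_j$, and the $g_i$ with $i\in I$ are Lipschitzian around the reference points, and that the other $g_i$ are continuous at $\bar z$. If $\bar z$ is lower-level regular and $\bar x$ is upper-level regular, then there are $u^*\in\bar\partial\mu(\bar x)$ and $\beta_i,\alpha_j\ge0$ such that*

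$$\kappa(u^*,0)\in\partial F(\bar z)+\kappa\,\partial\varphi(\bar z)+\sum_{i\in I}\beta_i\partial g_i(\bar z)+\sum_{j\in J}\alpha_j\big(\partial h_j(\bar x),0\big)+N(\bar z;C).\tag{5.1}$$

**Proof.** Let $\Phi$ be the cost in (2.4). The point $\bar z$ locally minimizes over $C$ the maximum of $\Phi-\Phi(\bar z)$, the $g_i$ with $i\in I$, and the $h_j$ with $j\in J$. By (2.2), there are nonnegative $\gamma,\beta_i,\alpha_j$, not all zero, such that

$$0\in\gamma\,\partial\Phi(\bar z)+\sum_{i\in I}\beta_iz_i^*+\sum_{j\in J}\alpha_j(x_j^*,0)+\zeta$$

for some $z_i^*\in\partial g_i(\bar z)$, $x_j^*\in\partial h_j(\bar x)$, and $\zeta\in N(\bar z;C)$.

Suppose that $\gamma=0$. Evaluating at the vector $(0,v_0)$ from (2.3) gives $0\le\sum_{i\in I}\beta_i\,g_i^\circ(\bar z;(0,v_0))$, so all $\beta_i$ vanish. Then $\zeta=(x^*,0)$ with $x^*=-\sum_{j\in J}\alpha_jx_j^*$. The functional $x^*$ is normal to $D$ at the interior point $\bar x$, so $x^*=0$. Upper-level regularity now makes all $\alpha_j$ vanish, a contradiction.

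Thus $\gamma>0$. Dividing by $\gamma$ and applying (2.1) to $\Phi$ gives (5.1). △

**Theorem 5.2 (necessary optimality conditions for smooth bilevel programs).** *Let $\bar z$ be a partially calm local solution of (1.3), where all the functions are strictly differentiable at the reference points. Suppose that $\bar z$ is lower-level regular, that $\bar x$ is upper-level regular, and that $S$ is $\tau$-inner semicontinuous at $\bar z$. Assume one of the following.*

**(A)** *The topology $\tau$ is the norm topology.*

**(B)** *The functions $\varphi$ and $g_i$, $i\in I$, are uniformly differentiable and $\tau$-l.s.c. in $y$. For $i\notin I$ we have $g_i=a_i+b_i$, where $a_i$ is Lipschitzian on bounded sets and convex in $y$, and $b_i$ is uniformly differentiable and $\tau$-continuous in $y$.*

*Then there are $\kappa>0$, multipliers $\lambda_i,\beta_i,\alpha_j\ge0$, and normals $(\zeta_x,\zeta_y),(\xi_x,\xi_y)\in N(\bar z;C)$ such that*

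$$\nabla_xF(\bar z)+\sum_{i=1}^p(\beta_i-\kappa\lambda_i)\nabla_xg_i(\bar z)+\sum_{j=1}^m\alpha_j\nabla h_j(\bar x)+\zeta_x-\kappa\xi_x=0,\tag{5.2}$$

$$\nabla_yF(\bar z)+\kappa\nabla_y\varphi(\bar z)+\sum_{i=1}^p\beta_i\nabla_yg_i(\bar z)+\zeta_y=0,\tag{5.3}$$

$$\nabla_y\varphi(\bar z)+\sum_{i=1}^p\lambda_i\nabla_yg_i(\bar z)+\xi_y=0,\tag{5.4}$$

$$\lambda_ig_i(\bar z)=\beta_ig_i(\bar z)=0\ \ (i=1,\dots,p),\qquad \alpha_jh_j(\bar x)=0\ \ (j=1,\dots,m).\tag{5.5}$$

**Proof.** The solution $\bar y$ is $\tau$-qualified. This follows from Proposition 3.3(i) in case (A), and from Proposition 3.3(ii) and (iv) in case (B). By Theorem 4.3, $\mu$ is Lipschitzian around $\bar x$ and $\bar\partial\mu(\bar x)\subset P(\bar y)$.

Lemma 5.1 provides $u^*\in P(\bar y)$, multipliers $\beta_i,\alpha_j\ge0$, and $\zeta\in N(\bar z;C)$ with

$$\kappa(u^*,0)=\nabla F(\bar z)+\kappa\nabla\varphi(\bar z)+\sum_{i\in I}\beta_i\nabla g_i(\bar z)+\sum_{j\in J}\alpha_j(\nabla h_j(\bar x),0)+\zeta.$$

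By (4.1), there are $\lambda_i\ge0$ and $\xi\in N(\bar z;C)$ with

$$(u^*,0)=\nabla\varphi(\bar z)+\sum_{i\in I}\lambda_i\nabla g_i(\bar z)+\xi.$$

Set the multipliers of inactive constraints equal to zero. The $Y^*$-components of these two equations are (5.3) and (5.4). Eliminating $u^*$ from their $X^*$-components gives (5.2). △

**Corollary 5.3 (unique lower-level solutions in reflexive spaces).** *Let $Y$ be reflexive, and let $\bar z$ be a partially calm local solution of (1.3) with data strictly differentiable at the reference points. Assume regularity at both levels and condition (B) for the weak topology. If (1.1) is level-bounded at $\bar x$ and $S(\bar x)=\{\bar y\}$, then (5.2)–(5.5) hold. No semicontinuity of $S$ has to be assumed.*

**Proof.** Continuous convex functions are weakly l.s.c., so (B) makes every $g_i$ weakly l.s.c. in $y$. The solution $\bar y$ is qualified for the weak topology by Proposition 3.3. Proposition 4.5 shows that $S$ is weakly inner semicontinuous at $\bar z$, and Theorem 5.2 applies. △

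**Remark 5.4 (comparison with known conditions).** For $C=X\times Y$ the normals vanish, and (5.2)–(5.5) are exactly conditions (6.3)–(6.8) of [17].

That paper assumes *$\mu$-inner semicontinuity*, which asks for norm convergent solutions only along sequences with $\mu(x_k)\to\mu(\bar x)$. By Lemma 4.2(iii), this coincides with the assumption in case (A) whenever $\mu$ is l.s.c. at $\bar x$.

Lower semicontinuity of $\mu$ is not listed in [17, Theorem 6.1], but it is needed there. To see this, take $X=Y=\mathbb R$, no constraints, $F=x$, and

$$\varphi(x,y)=\frac{y^2}{1+y^2}-2\sin^2(xy).$$

Then $\mu(0)=0$ and $\mu(x)<-1$ for $x\ne0$. The origin is a partially calm local solution, and $\mu$-inner semicontinuity holds trivially, but (5.2) fails.

With this understood, case (A) is the theorem of [17] in arbitrary Banach spaces. Case (B) is the improvement.

**Example 5.5 (a program that requires the weak topology).** Let $X=\ell^2$ with its standard basis $\{e_k\}$, and let $Y=\mathbb R\times\ell^2$ with elements $(r,y)$. Write $s_+:=\max\{s,0\}$ and define

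$$\psi(x,y):=\sum_{j=1}^\infty4^{-j}\frac{\langle y,e_j\rangle^2}{1+\langle y,e_j\rangle^2}+\langle x,y\rangle+e^{\langle x,e_1\rangle}\big(\|y\|^2-1\big)_+^2 .$$

Take $\varphi=r$, $g_1=\psi(x,y)-r$, $F=-r$, and $C=X\times Y$, with no upper-level constraints.

The function $\psi$ is uniformly differentiable and weakly l.s.c. in $y$. The lower-level problem is level-bounded and regular, and $S(0)=\{(0,0)\}$. We have $\mu(x)\le\psi(x,0)=0=\mu(0)$. Hence $F+\varphi-\mu=-\mu\ge0$, and the origin is a partially calm solution. Corollary 5.3 applies, and (5.2)–(5.5) hold with $\kappa=\lambda_1=1$ and $\beta_1=0$.

Now put $x_k:=2^{-k}e_k$. Then

$$\mu(x_k)\le\psi(x_k,-e_k)=-2^{-k}\big(1-2^{-k-1}\big),\qquad\text{while}\qquad \psi(x_k,y)\ge-2^{-k}\|y\|.$$

Every solution at $x_k$ therefore satisfies $\|y\|\ge1-2^{-k-1}$. Since $\mu$ is continuous at $0$, the map $S$ is not $\mu$-inner semicontinuous in norm, and [17, Theorem 6.1] does not apply.

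The alternative results [17, Theorem 7.4 and Corollary 7.5] require a Fréchet subgradient of $\mu$ at $0$. Such a subgradient would have to be zero because $\mu\le\mu(0)$. This is impossible since $\limsup\mu(x_k)/\|x_k\|\le-1$.

Finally, $\psi(0,\cdot)$ is not convex. Its parameter derivative is not weakly continuous either: $\nabla_x\psi(0,2e_k)=2e_k+9e_1$ converges weakly to $9e_1\ne\nabla_x\psi(0,0)$.

**Example 5.6 (none of the provisos in (B) can be omitted).** Let $X=\mathbb R$, $C=X\times Y$, and $F=-x$, with no upper-level constraints. Let $\tau$ be the weak topology.

In each case below, $\mu(x)=-x_+$ near $0$, and the origin is a partially calm, lower-level regular solution at which $S$ is weakly inner semicontinuous. No active constraint depends on $x$. Thus (5.2) would read $-1=0$, and the conclusion of Theorem 5.2 fails.

**(a)** *Weak lower semicontinuity is needed at nearby parameters.* Let $Y=\ell^2$, $\varphi=-x\|y\|^2$, and $g_1=\|y\|^2-1$. For $x>0$ every $e_k$ is a solution, and for $x\le0$ the origin is one. Also $F+2(\varphi-\mu)\ge0$ when $\|y\|^2\le1/2$. All of (B) holds, except that $\varphi(x,\cdot)$ is not weakly l.s.c. for $x>0$.

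For the other two cases, fix a nonincreasing $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/4,\infty)$. Put

$$\theta_k(y):=\chi(\|y-e_k\|^2),\qquad y\in\ell^2.$$

The supports of these functions are uniformly separated, each $\theta_k$ vanishes for $\|y\|\le1/2$, and each $-\theta_k$ is weakly l.s.c.

**(b)** *Uniform differentiability cannot be replaced by smoothness.* Choose a $C^\infty$ function $\rho$ with compact support in $(0,\infty)$ such that $0\le\rho(s)\le s_+$ and $\rho(s)=s$ on $[1,2]$. Let $Y=\ell^2$, $g_1=-1$, and

$$\varphi(x,y):=-\sum_{k\ge1}2^{-k}\rho(2^kx)\,\theta_k(y).$$

This function is $C^\infty$, Lipschitzian, and weakly l.s.c. in $y$. It satisfies $\varphi\ge-x_+$. For $x\le0$ equality holds at $y=0$. For $0<x\le1$ it holds at any $y=e_k$ with $2^kx\in[1,2]$, and such $k$ tend to infinity as $x\downarrow0$. Near the origin, $F+\varphi-\mu=-x+x_+\ge0$.

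**(c)** *The assumption on inactive constraints is needed.* Let $Y=\mathbb R\times\ell^2$, $\varphi=r$, and

$$g_1:=-r-\sum_{k\ge1}\frac{\theta_k(y)}{k},\qquad g_2:=-r-x-\chi(\|y\|^2).$$

Both constraints are uniformly differentiable and weakly l.s.c. in $(r,y)$. For $g_1$ the latter follows from the uniform convergence of the series. Only $g_1$ is active at the origin.

At a feasible point, either all $\theta_k(y)$ vanish and $r\ge0$, or $\|y\|>1/2$ and $r\ge-x$. So $\mu(x)\ge-x_+$. Equality is attained at $(0,0)$ for $-1\le x\le0$, and at $(-x,e_{\lfloor1/x\rfloor})$ for $0<x\le1$. Feasible points near the origin have $r\ge0$, whence $F+\varphi-\mu\ge0$ there.

Here $g_2$ is active at the indicated solutions for $x>0$ and inactive at their weak limit.

We finish with nonsmooth data and multiple lower-level solutions.

**Theorem 5.7 (necessary optimality conditions for Lipschitzian bilevel programs).** *Let $\bar z$ be a partially calm local solution of (1.3). Suppose that $F$ and the $h_j$ are Lipschitzian around the reference points and that $\bar x$ is upper-level regular. Let $S$ be $\tau$-inner semicompact at $\bar x$ relative to a set $K\ni\bar y$ of $\tau$-qualified solutions. Then there are $\nu>0$, $\beta_i,\alpha_j\ge0$, and $u^*\in\operatorname{cl}^*\operatorname{co}\bigcup_{y\in K}P(y)$ such that*

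$$(u^*,0)\in\partial\varphi(\bar z)+\nu\,\partial F(\bar z)+\sum_{i\in I}\beta_i\partial g_i(\bar z)+\sum_{j\in J}\alpha_j\big(\partial h_j(\bar x),0\big)+N(\bar z;C).$$

*If $K=\{\bar y\}$, then $u^*$ can be chosen in $P(\bar y)$.*

**Proof.** Combine Theorem 4.3 with Lemma 5.1, divide (5.1) by $\kappa$, and rename the multipliers. △

For $K=\{\bar y\}$ and $C=X\times Y$, these are the conditions of [17, Theorem 6.4]. By Proposition 3.3 they now hold under weak inner semicontinuity for the nonsmooth classes described there. Under the hypotheses of Proposition 4.5, with all solutions qualified, one may take $K=S(\bar x)$ and assume no semicontinuity of $S$ at all.

We use the regularity condition (2.3) in place of the qualification condition in both variables stated in [17, Theorem 6.4]. The latter is not sufficient: for $F=0$, $\varphi=-y$, and $g_1=y^3-x$ it holds at the origin, where no lower-level multiplier exists.
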